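# Generic Identifiability of Linked Hidden Markov Models from One Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linked hidden Markov models (linked HMMs) combine the votes of noisy tagging and linking rules. Safranchik, Luo, and Bach (2020) used Kruskal's theorem to show that, given at least one tagging rule and three observations, these models are generically identifiable up to a permutation of the tags. We give a short, self-contained proof that uses no tensor uniqueness theorem, eigendecomposition, or rank counting. One observable determinant is a product of linear forms whose coefficients are the vote probabilities of one tagging rule. Cancelling that rule's confusion matrix then determines all the other parameters at once. The proof makes the exceptional set of measure zero explicit. Outside this set, we also show that no permutation is needed when there are at least three tags.

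## 1 Introduction

A weakly supervised sequence tagger is trained on the votes of heuristic rules, and the accuracies of those rules must be estimated without seeing any true tags. This is only possible if the distribution of the votes determines the accuracies. The main theorem of Safranchik, Luo, and Bach (2020) says that in a linked HMM it generically does, up to a permutation of the tags, once there is a tagging rule with three observations.

Their proof follows Allman, Matias, and Rhodes (2009). It writes three votes of a tagging rule as a tensor, bounds three Kruskal ranks, and invokes the uniqueness theorem of Kruskal (1977). It then solves a separate system of equations for each linking rule and combines the results across rules. The proof can be shortened by replacing Kruskal's theorem with a known argument for full-rank tensors, but that still requires matching eigenspaces or counting ranks of slices.

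In this paper, we prove the theorem in full with two matrix identities:

- **One determinant identifies one rule.** The determinant of a matrix of vote probabilities splits into linear factors, one for each tag. The factors are the rule's vote distributions. The constant in front is nonzero exactly when the argument applies, so there are no separate rank conditions to check.
- **One cancellation identifies the rest.** Once one rule is known, cancelling its confusion matrix gives the joint distribution of two *true* tags and the other votes on them. Every remaining parameter is a probability or conditional probability under this distribution.

Besides basic matrix algebra, we use only two facts about real polynomials: a product of nonzero polynomials is nonzero, and a nonzero polynomial vanishes only on a set of measure zero. The factorization of the determinant is itself known from other settings, and we credit it in Section 3.

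## 2 Linked Hidden Markov Models

In this section, we recall the model and state the theorem.

### Setup

The tag vocabulary $\mathcal Y=\{1,\dots,K\}$ is known, with $K\ge2$. A sequence has unobserved tags $y_1,\dots,y_T$. Each of $n$ tagging rules casts a vote $\lambda^{\text{Tag}}_{j,t}\in\mathcal Y\cup\{\text{ABS}\}$ on each element $t$, where ABS is an abstention. Each of $n'$ linking rules casts a vote $\lambda^{\text{Link}}_{j,t}\in\{\text{SAME},\text{DIFF},\text{ABS}\}$ on each pair of elements $(t-1,t)$.

### Joint Distribution

The tags form a Markov chain with initial distribution $\boldsymbol\pi$ and transition matrix $A$. The chain need not be stationary. Given the tags, all votes are independent.

When $y_t=k$, the vote of tagging rule $j$ has distribution $\mathbf b_{j,k}$, where

$$
\mathbf b_{j,k}(v)=\begin{cases}
\alpha_{j,k}\beta_j & v=k,\\
(1-\alpha_{j,k})\beta_j/(K-1) & v\in\mathcal Y\setminus\{k\},\\
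1-\beta_j & v=\text{ABS}.
\end{cases}
$$

A linking vote is *correct* if it is SAME and $y_{t-1}=y_t$, or if it is DIFF and $y_{t-1}\ne y_t$. Whatever the tags are, linking rule $j$ is correct with probability $\alpha'_j\beta'_j$, casts the opposite vote with probability $(1-\alpha'_j)\beta'_j$, and otherwise abstains.

We collect $\boldsymbol\pi$, $A$, the accuracies $\alpha_{j,k},\alpha'_j\in[0,1]$, and the propensities $\beta_j,\beta'_j\in[0,1]$ into $\Theta$.

### Identifiability

We single out the first tagging rule and abbreviate $u_t=\lambda^{\text{Tag}}_{1,t}$ and $\mathbf b_k=\mathbf b_{1,k}$. Its confusion matrix $B$ is the $K\times K$ matrix with $B_{ka}=\mathbf b_k(a)$ for $k,a\in\mathcal Y$. Call $\Theta$ *regular* if all its propensities are nonzero and

$$
\Delta:=\pi_1\cdots\pi_K\,(\det A)^2(\det B)^2\ne0 .
$$

A tilde marks quantities computed from a second parameter setting $\tilde\Theta$ of the same model.

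**Theorem 1.** Let $n\ge1$, $n'\ge0$, and $T\ge3$. Every $\Theta$ outside a set of measure zero is regular. If $\Theta$ is regular and $\tilde\Theta$ gives the same distribution to the votes on the first three elements, then there is a permutation $\sigma$ of $\mathcal Y$ such that, for all tags $i,k$ and all rules $j$,

$$
\tilde\pi_{\sigma(k)}=\pi_k,\quad
\tilde A_{\sigma(i)\sigma(k)}=A_{ik},\quad
\tilde{\mathbf b}_{j,\sigma(k)}=\mathbf b_{j,k},\quad
\tilde\alpha'_j=\alpha'_j,\quad
\tilde\beta'_j=\beta'_j .
$$

The proof is in Appendix A. The conclusion says that the two models differ only in the names of the hidden tags, so this is Theorem 1 of Safranchik, Luo, and Bach (2020). We do not assume that $\tilde\Theta$ is regular. The idea is to weight the second vote $u_2$ by indeterminates $\mathbf x$ and tabulate the first vote against the third. The determinant of this table is $\Delta\prod_k(\mathbf b_k\cdot\mathbf x)$, and a polynomial determines its linear factors.

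Because the rules spread their errors evenly over the wrong tags, we can also say which permutations occur.

**Corollary 1.** Let $\Theta$ and $\tilde\Theta$ be as in Theorem 1, with $\Theta$ regular. If $K\ge3$, then $\tilde\Theta=\Theta$. If $K=2$, then either $\tilde\Theta=\Theta$, or $\tilde\Theta$ is obtained by exchanging the two tags in $\boldsymbol\pi$ and $A$ and replacing each $(\alpha_{j,1},\alpha_{j,2})$ with $(1-\alpha_{j,2},1-\alpha_{j,1})$.

## 3 Related Work

The original proof is the only one we know of for linked HMMs, but there are several for ordinary HMMs and latent class models. We review the closest.

**Proofs from Kruskal's Theorem** Allman, Matias, and Rhodes (2009) derive generic identifiability of HMMs from Kruskal's theorem. Gassiat, Cleynen, and Robin (2013) use this approach for three observations of a stationary HMM with a full-rank transition matrix and linearly independent emissions. Their last step recovers the transition matrix by linear independence. Our Lemma 2 is the same cancellation with the other rules' votes carried along. As a result, all rules share one permutation automatically, and linking rules need no analysis of their own. By contrast, solving for $\alpha'_j$ from a linking rule's marginal, as in the original proof, requires $p(y_1=y_2)\ne1/2$.

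**Proofs for Full-Rank Tensors** The full-rank case of Kruskal's theorem has two standard direct proofs, both presented by Sidiropoulos et al. (2017). The first, associated with Jennrich and with Chang (1996), simultaneously diagonalizes ratios of slices of the tensor; see also Rhodes (2010, Lemma 1). It must separate the eigenvalues or work with joint eigenspaces. In particular, Anandkumar, Hsu, and Kakade (2012) obtain the analogues of our $\mathbf b_k\cdot\mathbf x$ as eigenvalues for a fixed $\mathbf x$, and use common eigenvectors to match them across different $\mathbf x$. The second proof, in the style of Kruskal and of Jiang and Sidiropoulos (2004), counts the ranks of combinations of slices and converts the resulting sparsity pattern into a permutation. Both must also show that a competing decomposition has full-rank factors. These steps disappear in our Lemma 1: keeping $\mathbf x$ indeterminate does the matching, and setting $\mathbf x=\mathbf 1$ handles the competitor.

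**Determinants that Factor** Allman et al. (2013, equations 4.1, 4.5, and 4.7) study the determinant of an indeterminate combination of slices. Their formulas give the product form in our equation (2) for $K\times K\times K$ tensors, and they use it to build invariants. Kayal (2011) recovers a sum of powers of linear forms by factoring its Hessian determinant. We claim no novelty for this device. Our contribution is to show that, together with one cancellation, it proves the whole identifiability theorem for linked HMMs.

## 4 Conclusion

Generic identifiability of a linked HMM with a tagging rule and three observations follows from factoring one determinant and cancelling one matrix. The parameters to exclude form the zero set of an explicit polynomial. For all other parameters, the only ambiguity is the exchange of tags in the binary case.

## A Proof of Identifiability

Throughout, $\Theta$ is regular, and $\tilde\Theta$ gives the same distribution to the votes on the first three elements. We first identify the first tagging rule.

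**Lemma 1.** There is a permutation $\sigma$ of $\mathcal Y$ with $\tilde{\mathbf b}_{\sigma(k)}=\mathbf b_k$ for all $k$.

*Proof.* For a real vector $\mathbf x$ indexed by $\mathcal Y\cup\{\text{ABS}\}$, define the $K\times K$ matrix

$$
M(\mathbf x)_{ac}=\sum_{v}x_v\,p(u_1=a,\,u_2=v,\,u_3=c),\qquad a,c\in\mathcal Y .
$$

It is the same for $\Theta$ and $\tilde\Theta$. Summing over the hidden tags $(y_1,y_2,y_3)=(i,k,l)$ gives $M(\mathbf x)_{ac}=\sum_{i,k,l}B_{ia}\,\pi_iA_{ik}\,(\mathbf b_k\cdot\mathbf x)\,A_{kl}B_{lc}$. In matrix form,

$$
M(\mathbf x)=B^\top\operatorname{diag}(\boldsymbol\pi)\,A\,\operatorname{diag}(\mathbf b_1\cdot\mathbf x,\dots,\mathbf b_K\cdot\mathbf x)\,A\,B. \tag{1}
$$

Taking determinants in (1) for both parameter settings,

$$
\Delta\prod_{k}(\mathbf b_k\cdot\mathbf x)=\det M(\mathbf x)=\tilde\Delta\prod_{l}(\tilde{\mathbf b}_l\cdot\mathbf x). \tag{2}
$$

Each $\mathbf b_k$ and $\tilde{\mathbf b}_l$ sums to one, so setting $\mathbf x=\mathbf 1$ gives $\tilde\Delta=\Delta\ne0$.

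Now fix $k$. On the hyperplane $\mathbf b_k\cdot\mathbf x=0$, the product on the right of (2) is the zero polynomial, so one of its factors $\tilde{\mathbf b}_l\cdot\mathbf x$ vanishes on the whole hyperplane. Thus $\tilde{\mathbf b}_l$ is a multiple of $\mathbf b_k$, and the two are equal because both sum to one. Set $\sigma(k)=l$. The $\mathbf b_k$ are distinct because $\det B\ne0$, so $\sigma$ is a permutation. □

Next we pass from this rule's votes to the true tags. Let $W$ list all votes of the other rules, tagging and linking, on the first two elements. If there are no other rules, $W$ is constant.

**Lemma 2.** For all tags $i,k$ and all values $w$,

$$
p(y_1=i,\,y_2=k,\,W=w)=\tilde p\big(y_1=\sigma(i),\,y_2=\sigma(k),\,W=w\big).
$$

*Proof.* Fix $w$, and write the two sides as the $(i,k)$ entries of matrices $N$ and $\tilde N$. Given $(y_1,y_2)$, the variables $u_1$, $u_2$, and $W$ are independent. Hence, for $a,c\in\mathcal Y$,

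$$
p(u_1=a,\,u_2=c,\,W=w)=\sum_{i,k}B_{ia}N_{ik}B_{kc}=(B^\top NB)_{ac}.
$$

By Lemma 1, the same probability computed under $\tilde\Theta$ is $(B^\top\tilde NB)_{ac}$. Since $B$ is invertible, $N=\tilde N$. □

*Proof of Theorem 1.* Lemma 1 covers the first tagging rule. All other parameters can be read from the distribution in Lemma 2:

$$
\pi_k=p(y_1=k),\qquad A_{ik}=p(y_2=k\mid y_1=i),\qquad \mathbf b_{j,k}(v)=p(\lambda^{\text{Tag}}_{j,1}=v\mid y_1=k),
$$

$$
\beta'_j=p(\lambda^{\text{Link}}_{j,2}\ne\text{ABS}),\qquad
\alpha'_j=p(\lambda^{\text{Link}}_{j,2}\text{ is correct}\mid\lambda^{\text{Link}}_{j,2}\ne\text{ABS}).
$$

The conditioning events have positive probability by regularity, and applying $\sigma$ to both tags does not change whether a linking vote is correct. This gives the stated equalities.

Finally, take as coordinates the accuracies, the propensities, and the first $K-1$ entries of $\boldsymbol\pi$ and of each row of $A$. The parameters that are not regular are the zeros of the polynomial $\Delta\prod_j\beta_j\prod_j\beta'_j$. This polynomial is nonzero when $\boldsymbol\pi$ is uniform, $A=I$, and all accuracies and propensities equal one, since then $B=I$. Its zeros therefore have measure zero. □

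## B Proof of Corollary 1

*Proof.* Let $K\ge3$. Since $\mathbf b_k=\tilde{\mathbf b}_{\sigma(k)}$, row $k$ of $B$ is constant on $\mathcal Y\setminus\{k\}$ and also on $\mathcal Y\setminus\{\sigma(k)\}$. If $\sigma(k)\ne k$, these two sets overlap and cover $\mathcal Y$, so the row is constant. A permutation other than the identity moves at least two tags, and two constant rows would force $\det B=0$. Hence $\sigma$ is the identity.

For any $K$, we have $\tilde\beta_j=\beta_j=1-\mathbf b_{j,k}(\text{ABS})$, which is nonzero, and $\tilde\alpha_{j,k}=\tilde{\mathbf b}_{j,k}(k)/\beta_j$. If $\sigma$ is the identity, this gives $\tilde\Theta=\Theta$. If $K=2$ and $\sigma$ exchanges the tags, it gives $\tilde\alpha_{j,1}=\mathbf b_{j,2}(1)/\beta_j=1-\alpha_{j,2}$, and likewise $\tilde\alpha_{j,2}=1-\alpha_{j,1}$. □
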